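# Stability of limit theorems under linear sums for reversible Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted sums of a function of a stationary reversible Markov chain, with no assumption on moments or on the growth of the variance. We prove that, once consecutive terms are averaged, every weighted sum is dominated by the sum with equal weights, up to a universal constant. The proof rests on a forward-backward martingale decomposition that needs no integrability. It follows that convergence of the finite dimensional distributions of the partial sums, to any limit and under any normalization, passes to all weights that converge in $\mathbb L^2$. For irreducible aperiodic chains, the one dimensional central limit theorem alone implies asymptotic normality for arbitrary uniformly square integrable weights. For chains that are only ergodic this is false. For every $H\in(1/2,1)$ we construct a reversible chain whose partial sums are asymptotically normal with variance of order $n^{2H}$, while the least squares estimate of a linear trend has a non-normal limit.

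## 1 Introduction

Let $(\xi_k)$ be a stationary sequence whose partial sums $S_n$ obey a limit theorem. Regression estimates and linear filters involve weighted sums $\sum a_{n,k}\xi_k$, and one would like to know whether these inherit the limit theorem. For the central limit theorem (CLT), the question goes back to Ibragimov (1962). Peligrad and Utev (1997, 2006) treated martingale differences and related sequences, and Peligrad and Sang (2013) treated i.i.d. variables with infinite variance. Other limit theorems have been transferred to weighted sums by using independence (Kasahara and Maejima, 1986) or variance bounds (Pipiras and Taqqu, 2000).

For functions of reversible Markov chains, Peligrad (2012) and Longla (2013) studied the question under the condition of Kipnis and Varadhan (1986) that $\mathrm{var}(S_n)/n$ converges. They considered sums of $\xi_k+\xi_{k+1}$ with slowly changing weights, and Longla applied them to regression. Brown, Rosenthal and Zhou (2026) showed that, for an integrable function of an irreducible aperiodic chain, a CLT with normalization $\sqrt n$ always comes from square integrable martingale differences. Many limit theorems lie outside this setting. The variance may be infinite, or it may grow faster than $n$, as in Zhao, Woodroofe and Volný (2010) and Longla, Peligrad and Peligrad (2012). When it is regularly varying with exponent 1, Peligrad and Utev (2016) proved that the CLT normalized by the standard deviation implies its functional form.

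Here we take the limit theorem itself as the hypothesis, and obtain three results. Put $\eta_k=(\xi_{k-1}+\xi_k)/2$.

1. For every stationary reversible chain, every measurable function of it, and all weights with $\sum_{k\le n}a_k^2\le n$,
$$\mathbb E\min\Big(1,\max_{k\le n}\Big|\sum_{j\le k}a_j\eta_j\Big|^2\Big)\le C\,\mathbb E\min\Big(1,\Big|\sum_{j\le n}\eta_j\Big|^2\Big),$$
where $C$ is a numerical constant (Theorem 3).
2. Every limit theorem for the finite dimensional distributions is stable under linear sums (Theorem 5). For strongly mixing chains, with no rate of mixing, the one dimensional limit theorem suffices. In the normal case the weights need no regularity (Theorem 6).
3. For ergodic reversible chains the CLT is not stable under linear sums (Theorem 8). In particular, the theorem of Peligrad and Utev (2016) has no analogue, with fractional Brownian motion as the limit, for any exponent in $(1,2)$.

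Several ideas come from earlier work. For i.i.d. variables, Theorem 1 is due to Montgomery-Smith (1993) and Latała (1993), and the first of these papers also compares bounded weights with equal ones. Our proof of Theorem 1 uses the self-correction argument of Blum, Luby and Rubinfeld (1993). Proposition 2 is a multiplicative form of the decomposition of Lyons and Zheng (1988), which Longla (2013) applies to $\xi_k+\xi_{k+1}$. It uses the characteristic function of a geometrically stopped sum, as do Brown, Rosenthal and Zhou (2026). Theorem 8 is in the spirit of the non-Gaussian martingales with Gaussian marginals of Hamza and Klebaner (2007), and its construction borrows the stress functions of elasticity theory.

Section 2 contains the inequalities, Section 3 the stability theorems and Section 4 the counterexample. Section 5 gives statistical applications.

### 1.1 Definitions and notations

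State spaces are standard Borel. We work with a stationary sequence $(\gamma_k,\eta_k)_{k\in\mathbb Z}$, with $\eta_k$ real, that satisfies the following condition.

**(R)** Given $\gamma_0$, the sequences $(\eta_j,\gamma_j)_{j\ge1}$ and $(\eta_{1-j},\gamma_{-j})_{j\ge1}$ are independent and have the same law.

Let $(\gamma_k)$ be a stationary reversible Markov chain with transition operator $Q$. Let $g$ be measurable, $\xi_k=g(\gamma_k)$ and $S_n=\xi_1+\dots+\xi_n$. Condition (R) covers two cases.

**(a)** For every such chain, it holds with $\eta_k=(\xi_{k-1}+\xi_k)/2$.

**(b)** It holds with $\eta_k=\xi_k$ if $\gamma_0,\gamma_1$ are conditionally i.i.d. given some variable $\zeta$. To see this, form the stationary alternating chain $\dots,\zeta_0,\gamma_1,\zeta_1,\gamma_2,\dots$ in which neighbours have the joint law of $\zeta$ and $\gamma_0$, and apply (R) to $(\zeta_k,\xi_k)$. This case includes lazy chains, data augmentation and random scan Gibbs samplers, and skeletons of reversible processes in continuous time.

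Define $T_k$, $k\in\mathbb Z$, by $T_0=0$ and $T_k-T_{k-1}=\eta_k$. In case (a), $T_n=S_n+(\xi_0-\xi_n)/2$. So $T_{[nt]}/b_n$ and $S_{[nt]}/b_n$ have the same finite dimensional limits whenever $b_n\to\infty$. Put
$$\mathcal F_k=\sigma(\gamma_j,\eta_j:j\le k),\qquad \mathcal G_k=\sigma(\gamma_j,\eta_{j+1}:j\ge k),\qquad \mathbb E_k=\mathbb E(\cdot|\mathcal F_k).$$

We write $\psi_p(y)=\min(1,|y|^p)$. Weights $a=(a_1,\dots,a_n)$ are identified with the function equal to $a_k$ on $((k-1)/n,k/n]$, so that
$$\|a\|_p^p=\frac1n\sum_{k=1}^n|a_k|^p.$$
Convergence in distribution is denoted by $\Longrightarrow$. Constants may change from line to line, and $C_p$ depends only on $p$. We use Burkholder's inequality: for martingale differences $d_k$ and $p\ge2$, the quantities $\mathbb E\max_k|\sum_{j\le k}d_j|^p$ and $\mathbb E(\sum_k|d_k|^2)^{p/2}$ are within a factor $C_p$ of each other.

## 2 Reversible Markov chains without moments

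### 2.1 A maximal inequality

**Theorem 1.** *Under (R), for all $n\ge1$ and $x>0$,*
$$\mathbb P\Big(\max_{1\le k\le n}|T_k|>150x\Big)\le900\,\mathbb P(|T_n|>x).$$

**Proof.** Let $\epsilon=\mathbb P(|T_n|>x)$. Write $Y\in\mathcal N(r)$ if $\mathbb P(|Y|>rx)\le r\epsilon$. A sum or difference of elements of $\mathcal N(r)$ and $\mathcal N(r')$ lies in $\mathcal N(r+r')$.

*Step 1: second differences.* Let $0\le l\le2n$. Take a variable $Y$ which, given $\gamma_0$, is independent of the whole sequence and has the conditional law of $T_{2n-l}$. By (R), both $T_l+Y$ and $-T_{-l}+Y$ are distributed as $T_{2n}\in\mathcal N(2)$. Subtracting them and using stationarity, we get
$$T_{c+l}+T_{c-l}-2T_c\in\mathcal N(4)\qquad(c\in\mathbb Z,\ 0\le l\le 2n).\tag{1}$$

*Step 2: single sums.* Let $\oplus$ be addition modulo $n$ on $\{0,\dots,n-1\}$. Put
$$F(i)=T_{2i},\qquad e(i,j)=F(i\oplus j)-F(i)-F(j).$$
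Apply (1) with $c=i+j$, once with $l=c$ and once with $l=|i-j|$. Since also $T_{2c}-F(i\oplus j)\in\mathcal N(2)$, we find $e(i,j)\in\mathcal N(10)$. Let $y=10x$, and let $\delta$ be the proportion of pairs $(i,j)$ with $|e(i,j)|>y$. Then $\mathbb E\delta\le10\epsilon$.

Put $F_j(i)=F(i\oplus j)-F(i)$. We claim that, for every outcome and every $j$,
$$\text{the proportion of } i \text{ with } |F_j(i)|>8y \text{ is at most } 6\delta.\tag{2}$$
We may assume $\delta<1/6$. We have $F_j(i)-F_j(i')=e(i,i'\oplus j)-e(i\oplus j,i')$. Hence, for a suitable $i'$, the number $c_j=F_j(i')$ satisfies $|F_j(i)-c_j|\le2y$ outside a proportion $2\delta$ of the $i$.

Now $F_{j\oplus j}(i)=F_j(i\oplus j)+F_j(i)$. Since $6\delta<1$, there is an $i$ for which all three terms are within $2y$ of their constants. So $|2c_j-c_{j\oplus j}|\le6y$. Choosing $j$ with $|c_j|$ maximal gives $\max_j|c_j|\le6y$, and (2) follows.

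As $F(j)=F_j(i)-e(i,j)$, averaging over $i$ gives $\mathbb P(|F(j)|>9y)\le70\epsilon$. Thus $T_{2j}\in\mathcal N(90)$ for $0\le j<n$. By (1) with $c=l=j$, we get $T_j\in\mathcal N(94)$ for these $j$. Hence $T_j\in\mathcal N(100)$ for $0\le j\le2n$.

*Step 3: the maximum.* Let $x'=100x$ and $\epsilon'=100\epsilon$. The variables
$$N=\frac1n\sum_{j=1}^{2n}\mathbb I(|T_j|>x'),\qquad N'=\frac1n\sum_{j=1}^{2n}\mathbb I(|T_n-T_{n-j}|>x')$$
have means at most $2\epsilon'$. By Doob's inequality, outside an event of probability $9\epsilon'$ we have $|T_n|\le x'$, and also $\mathbb E(N|\mathcal F_k)<1/2$ and $\mathbb E(N'|\mathcal G_k)<1/2$ for all $0\le k\le n$.

Let $\nu_k$ be the average over $1\le j\le n$ of the conditional laws of $T_{k+j}-T_k$ given $\mathcal F_k$. By (R), it is also the average of the conditional laws of $T_k-T_{k-j}$ given $\mathcal G_k$. Therefore
$$\nu_k\{z:|T_k+z|>x'\}\le\mathbb E(N|\mathcal F_k),\qquad \nu_k\{z:|T_n-T_k+z|>x'\}\le\mathbb E(N'|\mathcal G_k).$$
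Outside the exceptional event, some $z$ belongs to neither set. Then $|2T_k-T_n|\le2x'$, and so $|T_k|\le3x'/2$. ∎

### 2.2 Forward-backward martingale decomposition

**Proposition 2.** *Assume (R). Fix $n\ge1$ and $p\ge2$, and let $\Phi=\mathbb E\psi_p(T_n)$. There are bounded stationary sequences $D_k,\tilde D_k,Y_k$, a variable $V\ge0$ and an event $\Omega_0$ with the following properties.*

1. *$D_k$ is $\mathcal F_k$-measurable and $\mathbb E_{k-1}D_k=0$. Similarly, $\tilde D_k$ is $\mathcal G_{k-1}$-measurable and $\mathbb E(\tilde D_k|\mathcal G_k)=0$. Moreover, $D_k^2+\tilde D_k^2\le Y_k$.*
2. *$\mathbb P(\Omega_0^c)+\mathbb EV^p+\mathbb E(Y_1+\dots+Y_n)^{p/2}\le C_p\Phi$.*
3. *On $\Omega_0$, for $1\le k\le n$ and with a numerical constant $C$,*
$$|\eta_k-D_k-\tilde D_k|\le C(Y_k+V/n).$$

**Proof.** Integrating the inequality of Theorem 1 gives
$$\mathbb E\psi_p\Big(\max_{1\le k\le n}|T_k|\Big)\le C_p\Phi.\tag{3}$$
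Let $s=n/(n+1)$, so that $s^k\ge1/e$ for $k\le n$. Define
$$v_k=(1-s)\sum_{j\ge0}s^j\,\mathbb E\big(e^{i(T_{k+j}-T_k)}\big|\gamma_k\big).$$
By (R), $v_k$ is unchanged if $T_{k+j}-T_k$ is replaced by $T_k-T_{k-j}$. Separating the term $j=0$, we get
$$v_{k-1}=1-s+s\,\mathbb E_{k-1}(e^{i\eta_k}v_k),\qquad v_k=1-s+s\,\mathbb E(e^{i\eta_k}v_{k-1}|\mathcal G_k).$$
Hence
$$d_k=e^{i\eta_k}v_k-v_{k-1}-\frac{v_{k-1}-1}n,\qquad \tilde d_k=e^{i\eta_k}v_{k-1}-v_k-\frac{v_k-1}n$$
are direct and reversed martingale differences. By time reversal, $(\tilde d_n,\dots,\tilde d_1)$ has the law of $(d_1,\dots,d_n)$. Set
$$Y_k=|d_k|^2+|\tilde d_k|^2,\qquad V=\max_{0\le k\le n}|v_k-1|,\qquad \Omega_0=\Big\{V\le\tfrac1{10},\ \max_{1\le k\le n}|\eta_k|\le\tfrac1{10}\Big\}.$$

To prove property 2, let
$$U=(1-s)\sum_{j\ge0}s^j(e^{iT_j}-1),\qquad U^*=(1-s)\sum_{j\ge0}s^j|e^{iT_j}-1|.$$
Cut $T_j$ into blocks of length at most $n$. By (3), the $\mathbb L^p$ norm of $e^{iT_j}-1$ is at most $C_p(1+j/n)\Phi^{1/p}$. Thus $\mathbb E(U^*)^p\le C_p\Phi$. Next,
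$$\mathbb E_kU=(1-s)\sum_{j<k}s^j(e^{iT_j}-1)+s^k(e^{iT_k}v_k-1).$$
It follows that
$$\mathbb E_kU-\mathbb E_{k-1}U=s^ke^{iT_{k-1}}d_k,\qquad s^k|e^{iT_k}v_k-1|\le\mathbb E_kU^*.$$
The first relation and the inequalities of Burkholder and Doob bound $\mathbb E(\sum_{k=1}^n|d_k|^2)^{p/2}$ by $C_p\Phi$. The second gives $|v_k-1|\le e\,\mathbb E_kU^*+|e^{iT_k}-1|$ for $0\le k\le n$. So $\mathbb EV^p\le C_p\Phi$, by Doob's inequality and (3). Markov's inequality and (3) now bound $\mathbb P(\Omega_0^c)$.

On $\Omega_0$ define
$$z_k=e^{i\eta_k}\frac{v_k}{v_{k-1}}-1=\frac{d_k+(v_{k-1}-1)/n}{v_{k-1}},\qquad \tilde z_k=e^{i\eta_k}\frac{v_{k-1}}{v_k}-1=\frac{\tilde d_k+(v_k-1)/n}{v_k}.$$
Both have modulus at most $1/3$, and
$$e^{2i\eta_k}=(1+z_k)(1+\tilde z_k).$$
Taking principal arguments gives $2\eta_k=\arg(1+z_k)+\arg(1+\tilde z_k)$. Also $|\arg(1+z)-\operatorname{Im}z|\le|z|^2$ for $|z|\le1/3$. So properties 1 and 3 hold with
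$$D_k=\tfrac12\operatorname{Im}\frac{d_k}{v_{k-1}}\,\mathbb I\big(|v_{k-1}|\ge\tfrac9{10}\big),\qquad \tilde D_k=\tfrac12\operatorname{Im}\frac{\tilde d_k}{v_k}\,\mathbb I\big(|v_k|\ge\tfrac9{10}\big).\qquad∎$$

### 2.3 Comparison with equal weights

**Theorem 3.** *Assume (R). For all $p\ge2$, $n\ge1$ and real $a_1,\dots,a_n$,*
$$\mathbb E\psi_p\Big(\max_{k\le n}\Big|\sum_{j=1}^ka_j\eta_j\Big|\Big)\le C_p\,\mathbb E\psi_p\big(\|a\|_pT_n\big).\tag{4}$$
*Consequently, for every $0<q\le p$,*
$$\mathbb E\max_{k\le n}\Big|\sum_{j=1}^ka_j\eta_j\Big|^q\le C_p\|a\|_p^q\,\mathbb E|T_n|^q.\tag{5}$$

**Proof.** Condition (R) is preserved when $\eta_k$ is multiplied by a constant, so we may assume $\|a\|_p=1$. We use Proposition 2 and put $r=p/2$. By Hölder's inequality,
$$\Big(\sum_{k=1}^na_k^2Y_k\Big)^r\le\sum_{k=1}^n|a_k|^pY_k\Big(\sum_{|j-k|<n}Y_j\Big)^{r-1}.$$
The expectation of the factor that multiplies $|a_k|^p$ does not depend on $k$. So the expectation of the right side is unchanged if every $|a_k|^p$ is replaced by 1. Therefore
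$$\mathbb E\Big(\sum_{k=1}^na_k^2Y_k\Big)^r\le\mathbb E\Big(\sum_{j=1-n}^{2n}Y_j\Big)^r\le3^r\,\mathbb E\Big(\sum_{j=1}^nY_j\Big)^r\le C_p\Phi.\tag{6}$$
Burkholder's inequality, applied in each direction of time, now gives
$$\mathbb E\max_{k\le n}\Big|\sum_{j=1}^ka_j(D_j+\tilde D_j)\Big|^p\le C_p\Phi.$$
On $\Omega_0$, the remainder satisfies
$$\sum_{k=1}^n|a_k||\eta_k-D_k-\tilde D_k|\le C\sum_{k=1}^n(1+a_k^2)Y_k+CV.$$
Use $\psi_p(y)\le|y|^{p/2}$ and (6) for the first term, and $\psi_p(y)\le|y|^p$ for the second. The event $\Omega_0^c$ contributes at most its probability. Since $\psi_p(y+y')\le2^p(\psi_p(y)+\psi_p(y'))$, this proves (4).

For (5), apply (4) to $\eta_k/x$. If $q<p$, integrate against $x^{q-1}dx$ on $(0,\infty)$. If $q=p$, multiply by $x^p$ and let $x\to\infty$. ∎

**Remark 4.** For the moment of order $q$, (5) uses the norm of index $\max(2,q)$. This index cannot be lowered even for i.i.d. variables. For $q\le2$ take normal variables. For $q>2$ take variables that equal $\pm1$ with a very small probability and vanish otherwise.

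The averaging in case (a) cannot be omitted in general. If $\xi_k=(-1)^k\xi_0$, then $S_{2n}=0$, while alternating weights give $2n\xi_0$.

## 3 Linear sums of reversible processes

### 3.1 Arbitrary limits

**Theorem 5.** *For each $n$, let $(\eta_{n,k})_k$ satisfy (R), and put $Z_n(t)=\sum_{1\le k\le nt}\eta_{n,k}$. Suppose that the finite dimensional distributions of $Z_n$ converge on $[0,1]$ to those of a process $Z$.*

*Then the integral $\int_0^1a\,dZ$ extends from step functions to a linear map on $\mathbb L^2[0,1]$ that is continuous in probability. If $a_n=(a_{n,1},\dots,a_{n,n})$ converges to $a$ in $\mathbb L^2[0,1]$, then*
$$\sum_{k=1}^na_{n,k}\eta_{n,k}\Longrightarrow\int_0^1a\,dZ.$$
*The convergence is joint for finitely many sequences of weights.*

**Proof.** Let $b$ be a linear combination of indicators of intervals $(s,t]$. By hypothesis, $\sum_kb(k/n)\eta_{n,k}\Longrightarrow\int b\,dZ$. Passing to the limit in (4) gives
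$$\mathbb E\psi_2\Big(\int b\,dZ\Big)\le C_2\,\mathbb E\psi_2\big(\|b\|_2Z(1)\big).$$
The right side tends to 0 with $\|b\|_2$, which gives the extension. Again by (4),
$$\limsup_n\mathbb E\psi_2\Big(\sum_k\big(a_{n,k}-b(k/n)\big)\eta_{n,k}\Big)\le C_2\,\mathbb E\psi_2\big(\|a-b\|_2Z(1)\big).$$
Letting $b\to a$ in $\mathbb L^2$ proves the convergence. Joint convergence follows from the Cramér–Wold device. ∎

### 3.2 A CLT for arbitrary weights

The sequence $(\eta_k)$ is strongly mixing if $\sup|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\to0$ as $m\to\infty$, the supremum being over $E\in\sigma(\eta_j,j\le0)$ and $E'\in\sigma(\eta_j,j\ge m)$. In cases (a) and (b), this holds whenever the stationary chain is irreducible and aperiodic (Bradley, 2007, Chapter 21).

**Theorem 6.** *Let $(\eta_k)$ satisfy (R) and be strongly mixing. Suppose that $(T_n-c_n)/b_n\Longrightarrow\mu$ for some constants $c_n$ and $b_n>0$. Put*
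$$\eta_{n,k}=\frac{\eta_k-c_n/n}{b_n},\qquad L_n=\sum_{k=1}^na_{n,k}\eta_{n,k}.$$

1. *There is a Lévy process $Z$ with $Z(1)$ of law $\mu$. If $a_n\to a$ in $\mathbb L^2$, then $L_n\Longrightarrow\int_0^1a\,dZ$.*
2. *Let $\mu=N(0,1)$, and assume only that*
$$\lim_{K\to\infty}\sup_n\frac1n\sum_{k=1}^na_{n,k}^2\,\mathbb I(|a_{n,k}|>K)=0.\tag{7}$$
*Then there is a bounded sequence $s_n\ge0$ such that the Lévy distance between the law of $L_n$ and $N(0,s_n^2)$ tends to 0. Moreover,*
$$s_n\ge\Big|\frac1n\sum_{k=1}^na_{n,k}\Big|-o(1).$$

**Proof.** *Part 1.* Define $Z_n(t)$ as in Theorem 5, for all $t\ge0$. For $I\subset\{1,\dots,n\}$ and $x>0$, (4) gives
$$\mathbb E\psi_2\Big(\frac1x\sum_{k\in I}\eta_{n,k}\Big)\le C_2\,\mathbb E\psi_2\Big(\frac{(|I|/n)^{1/2}Z_n(1)}x\Big).$$
So $Z_n(t)$ is tight for each $t$, and the processes $Z_n$ are asymptotically equicontinuous in probability. Every subsequence therefore has a further subsequence along which the finite dimensional distributions converge. The limit $Z$ is continuous in probability and has stationary increments.

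Deleting $[\sqrt n]$ terms at the end of each increment does not change the limit. By strong mixing, the increments of $Z$ are thus independent. So $Z$ is a Lévy process in law, and it is determined by $\mu$. Theorem 5 now applies.

*Part 2.* Let $M=\sup_n\|a_n\|_2$, which is finite by (7). By (4), $(L_n)$ is tight. We use the following consequence of (4). Suppose that weighted sums over blocks of length $l_n\sim\tau n$ converge in law to $L$, and that the $p$-th powers of the absolute weights have average at most $K^p$. Then
$$\mathbb E|L|^p\le C_pK^p\tau^{p/2}.\tag{8}$$
Indeed, apply (4) to $\eta_{n,k}/x$, let $n\to\infty$ using Part 1, multiply by $x^p$ and let $x\to\infty$.

*Every limit law is normal.* Let $L_n\Longrightarrow L$ along a subsequence, and suppose first that $|a_{n,k}|\le K$. Cut $\{1,\dots,n\}$ into $r$ blocks of nearly equal length. Along a further subsequence, the weighted block sums converge jointly. Their limits are independent, by the argument of Part 1. By (8), each has fourth moment at most $CK^4r^{-2}$.

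Thus, for every $r$, $L$ is distributed as a sum of independent variables whose centered fourth moments add up to $O(1/r)$. By Lyapunov's theorem, $L$ is normal, possibly degenerate. In general, truncate the weights at level $K$. By (7) and (8) with $p=2$, the law of $L$ is a weak limit of normal laws. So $L$ has law $N(m,s^2)$, and $s\le CM$ by (8).

*The parameters.* Extend the weights by zero, and pass to a subsequence along which $a_n\to a$ weakly in $\mathbb L^2$. We show that $m=0$ and $s\ge\|a\|_2$.

Fix $\delta\in(0,1)$. Let $\bar a_n$ be the average of the translates $a_n(\cdot-j/n)$, $0\le j\le\delta n$. It converges pointwise and boundedly to $a^\delta(t)=\delta^{-1}\int_{t-\delta}^ta$. By Part 1, used on $[0,2]$, the sum with weights $\bar a_n$ converges in law to a variable $L'$ of law $N(0,\|a^\delta\|_2^2)$.

Fix $r$. Sampling the translates independently shows that some $r$ of them have an average within $M/\sqrt r$ of $\bar a_n$ in $\mathbb L^2$. By stationarity, each of the $r$ corresponding sums has the law of $L_n$. Take a joint limit of these sums and of the sum with weights $\bar a_n$. The average $\bar L$ of the $r$ limits has mean $m$ and standard deviation at most $s$. By (8), $\mathbb E(\bar L-L')^2\le CM^2/r$.

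Letting $r\to\infty$ gives $m=0$ and $s\ge\|a^\delta\|_2$. Letting $\delta\to0$ gives $s\ge\|a\|_2\ge|\int a|$. The statement follows by choosing $s_n\in[0,CM]$ to minimize the Lévy distance. ∎

**Example 7.** Both theorems fail without reversibility. Let $\xi_k=N_k+Y_k-Y_{k-1}$, where the $N_k$ are standard normal, the $Y_k$ are symmetric stable of index $1/2$, and all are independent. This is a function of a 1-dependent Markov chain. The finite dimensional distributions of $S_{[nt]}/\sqrt n$ converge to those of Brownian motion. However, summation by parts shows that $\sum_{k\le n}(k/n)\xi_k$ is of order $n$, with a stable limit of index $1/2$.

## 4 A central limit theorem that is not stable

Theorem 5 assumes convergence of all finite dimensional distributions, and Theorem 6 assumes strong mixing. We now show that asymptotic normality of the partial sums, even in two dimensions, does not suffice for an ergodic chain.

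**Theorem 8.** *Let $1/2<H<1$. There are a stationary ergodic reversible Markov chain of type (b) and a function $g$ such that $\xi_k$ is standard normal and $\mathrm{cov}(\xi_0,\xi_k)=(1+|k|)^{2H-2}$, with the following properties.*

1. *The finite dimensional distributions of $n^{-H}S_{[nt]}$ converge to those of a process $Z$ with $\mathbb E(Z(t)-Z(s))^2=|t-s|^{2H}/(H(2H-1))$.*
2. *Every pair $(Z(s),Z(t))$ is centered Gaussian. In particular, $S_n/\sqrt{\mathrm{var}(S_n)}\Longrightarrow N(0,1)$.*
3. *The sums $n^{-1-H}\sum_{k=1}^nk\xi_k$ converge to a nondegenerate law that is not normal.*

We start from an infinite dimensional Ornstein–Uhlenbeck process. We then alter its diffusion coefficient in a way that the characteristic function of an unweighted sum does not detect in the limit.

### 4.1 Construction of the chain

Let $\alpha=2-2H\in(0,1)$ and $\mathbb H=\mathbb L^2(0,\infty)$, with norm $|\cdot|$. Let $A$ be multiplication by $x$, and put $|v|_A^2=\int x|v(x)|^2dx$. Let $\mathbb D=\{v\in\mathbb H:|v|_A<\infty\}$, with norm $|v|+|v|_A$. For $t>0$ define
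$$f_t(x)=\Gamma(\alpha)^{-1/2}x^{(\alpha-1)/2}e^{-tx},\qquad h_t=\int_0^tf_r\,dr.$$
Then $\langle f_s,f_t\rangle=(s+t)^{-\alpha}$ and $e^{-sA}f_t=f_{s+t}$. The norm of $f_r$ in $\mathbb D$ is $O(r^{-(1+\alpha)/2})$ near 0, so $h_t\in\mathbb D$.

Let $\pi$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$. Using an orthonormal basis of $\mathbb H$, realize on this space centered jointly Gaussian variables $W(v)$, $v\in\mathbb H$, with covariance $\langle v,v'\rangle$. A cylinder function is $F=\phi(W(v_1),\dots,W(v_m))$, where $v_i\in\mathbb D$ and $\phi$ is smooth with bounded derivatives. Its gradient is $\nabla F=\sum_i\partial_i\phi\,v_i$.

Let $\mathcal E_0$ be the closure of the form $\pi(\langle A^{1/2}\nabla F,A^{1/2}\nabla G\rangle)$. It vanishes only on constants, and its semigroup is the Ornstein–Uhlenbeck semigroup:
$$P_t^0e^{iW(v)}=\exp\Big(iW(e^{-tA}v)-\tfrac12|v|^2+\tfrac12|e^{-tA}v|^2\Big).\tag{9}$$
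Forms are extended bilinearly to complex functions, and $\|F\|_{\mathcal E}^2=\mathcal E_0(F,\bar F)$.

**Five coordinates at each scale.** Let $q(t)=t/(1+t)$. For $1\le j\le5$, the derivative $(q^j)'$ is a linear combination of the functions $(1+t)^{-m}$, $2\le m\le j+1$. Hence there are polynomials $p_j$ such that the vectors $e_j(x)=x^{(1-\alpha)/2}p_j(x)e^{-x}$ satisfy
$$\langle e_j,f_t\rangle=(q^j)'(t).$$
These vectors are linearly independent.

The operators $(U_sv)(x)=\sqrt s\,v(sx)$ are unitary, and $U_sf_t=s^{\alpha/2}f_{st}$. Put $[v]_s=(\langle U_se_j,v\rangle)_{j\le5}\in\mathbb R^5$. Then
$$[h_t]_s=s^H\big(q(t/s)^j\big)_{j\le5}.\tag{10}$$
Since $\langle U_se_j,v\rangle=s^{-1/2}\int e_j(x)v(x/s)\,dx$, Minkowski's inequality gives
$$\int_0^\infty|[v]_s|^2\frac{ds}{s^2}\le K|v|_A^2,\qquad K=\sum_j\Big(\int_0^\infty|e_j(x)|\frac{dx}x\Big)^2<\infty.\tag{11}$$

Let $\Sigma$ be the Gram matrix of the $e_j$, and put $y^s=\Sigma^{-1}(W(U_se_j))_{j\le5}$. This vector has a Gaussian density $\varphi$ that does not depend on $s$. For each $s$,
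$$W(v)=[v]_s\cdot y^s+W(v^\perp),\tag{12}$$
where $v^\perp$ is the component of $v$ orthogonal to the vectors $U_se_j$. The variables $W(v^\perp)$ are independent of $y^s$. When they are held fixed, the gradient of a cylinder function $F$ with respect to $y^s$ is $[\nabla F]_s$.

**A matrix field without divergence.** For $\kappa,\lambda\in\mathbb R^5$ put
$$\Delta(\kappa,\lambda)=\det\begin{pmatrix}\kappa_1&\kappa_2&\kappa_3&\kappa_4\\ \kappa_2&\kappa_3&\kappa_4&\kappa_5\\ \lambda_1&\lambda_2&\lambda_3&\lambda_4\\ \lambda_2&\lambda_3&\lambda_4&\lambda_5\end{pmatrix}=\lambda^{\mathsf T}R(\kappa)\lambda.$$
Here $R(\kappa)$ is a symmetric $5\times5$ matrix whose entries are quadratic forms in $\kappa$. The determinant is unchanged when a multiple of one argument is added to the other. Hence $R(\kappa)\kappa=0$. The determinant vanishes when $\lambda$ is a geometric progression, because the last two rows are then proportional.

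Take $\chi\in C_c^\infty(\mathbb R^5)$ with $\int\chi>0$, and let $\sigma=R(\partial)\chi$. This symmetric matrix field satisfies
$$\sum_i\partial_i\sigma_{ij}=0,\qquad \lambda^{\mathsf T}\sigma\lambda=\Delta(\partial,\lambda)\chi.\tag{13}$$
Multiply $\chi$ by a small constant so that $\sigma/\varphi$ has operator norm at most $1/K$ everywhere.

**The perturbed form.** Define
$$\mathcal B(F,G)=\int_0^\infty\pi\Big([\nabla F]_s^{\mathsf T}\,\frac{\sigma}{\varphi}(y^s)\,[\nabla G]_s\Big)\frac{ds}{s^2},\qquad \mathcal E_\varepsilon=\mathcal E_0+\varepsilon\mathcal B,\quad 0\le\varepsilon\le\tfrac12.$$
By (11), $|\mathcal B(F,G)|\le\|F\|_{\mathcal E}\|G\|_{\mathcal E}$. So $\mathcal E_\varepsilon$ is closed on the domain of $\mathcal E_0$, and it vanishes exactly on constants.

The same bound holds pointwise, before integration with respect to $\pi$. Thus $\mathcal E_\varepsilon(F,F)$ is the integral of a nonnegative quadratic form in $\nabla F$. By the chain rule, it does not increase when $F$ is composed with a smooth contraction of $\mathbb R$. A closed symmetric form with this property on a core, and with $\mathcal E_\varepsilon(1,1)=0$, generates a symmetric Markov semigroup $P_t$ (Ma and Röckner, 1992, Section I.4).

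Our chain is the stationary chain with $Q=P_1$, and $g=W(f_{1/2})$. It is ergodic, since the form vanishes only on constants. It is of type (b), since $Q=P_{1/2}^2$. The value of $\varepsilon$ is chosen at the end of the proof.

**Lemma 9.** *Let $v,v'\in\mathbb D$, $t>0$ and $\theta\in\mathbb R$.*

1. *$\mathcal B(\cdot,W(v))=0$.*
2. *$\mathcal B(\cdot,e^{i\theta W(h_t)})=0$.*
3. *For $\theta\neq0$, the quantity $\theta^{-4}\mathcal B(e^{i\theta W(v)},e^{i\theta W(v')})$ is bounded in modulus by $C|v|^2|v'|_A^2$. As $\theta\to0$, it tends to*
$$-\Big(\int\chi\Big)\int_0^\infty\Delta([v]_s,[v']_s)\frac{ds}{s^2}.$$

**Proof.** For each $s$, integrate by parts in $y^s$, using (12) and (13). For a cylinder function $F$ this gives
$$\mathcal B\big(F,\phi(W(v))\big)=-\int_0^\infty\pi\Big(F\,\phi''(W(v))\,\frac{\Delta(\partial,[v]_s)\chi}{\varphi}(y^s)\Big)\frac{ds}{s^2}.$$
Part 1 is immediate. Part 2 holds because $[h_t]_s$ is a geometric progression, by (10). Both extend to the whole domain by continuity.

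For Part 3, let $\hat\chi(\kappa)=\int e^{i\kappa\cdot y}\chi(y)\,dy$. The same formula and the identity $\Delta(\kappa+\lambda,\lambda)=\Delta(\kappa,\lambda)$ give
$$\mathcal B(e^{i\theta W(v)},e^{i\theta W(v')})=-\theta^4\int_0^\infty e^{-\theta^2|(v+v')^\perp|^2/2}\,\hat\chi(\theta[v+v']_s)\,\Delta([v]_s,[v']_s)\frac{ds}{s^2}.$$
Since $|\Delta([v]_s,[v']_s)|\le C|v|^2|[v']_s|^2$, we conclude by (11) and dominated convergence. ∎

### 4.2 The limiting process

By Lemma 9(1), the generators of $P_t$ and $P_t^0$ agree on $W(v)$ when $v$ is in the domain of $A$. Therefore $P_tW(v)=W(e^{-tA}v)$. This gives the stated covariances for every $\varepsilon$.

The map $W(v)\mapsto W(U_rv)$ extends to an automorphism $\mathbf U_r$ of the random variables on $(\mathbb R^{\mathbb N},\pi)$, which preserves products and expectations. We have
$$|U_rv|_A^2=|v|_A^2/r,\qquad [U_rv]_s=[v]_{s/r},\qquad \mathbf U_ry^{s/r}=y^s.$$
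Hence $\mathcal E_\varepsilon(\mathbf U_rF,\mathbf U_rG)=\mathcal E_\varepsilon(F,G)/r$, that is, $P_t\mathbf U_r=\mathbf U_rP_{t/r}$.

Let $(X_t)_{t\in\mathbb Q}$ be the stationary Markov process with semigroup $P_t$, and put $g_n=W(f_{1/(2n)})$. Let $a$ be bounded and piecewise continuous on $[0,1]$. Since $\mathbf U_ng_n=n^{\alpha/2}g$, the sum $n^{-H}\sum_{k=1}^na(k/n)\xi_k$ has the law of
$$L_n(a)=\frac1n\sum_{k=1}^na(k/n)\,g_n(X_{k/n}).$$
The covariance of $g_n(X_s)$ and $g_m(X_t)$ is $(|s-t|+\frac1{2n}+\frac1{2m})^{-\alpha}$. By dominated convergence, as $n,m\to\infty$,
$$\mathbb EL_n(a)L_m(a)\to\int_0^1\!\!\int_0^1a(s)a(t)|s-t|^{-\alpha}\,ds\,dt.\tag{14}$$
So $L_n(a)$ converges in $\mathbb L^2$ to a centered variable $L(a)$, whose variance does not depend on $\varepsilon$. With $Z(t)=L(\mathbb I_{(0,t]})$, this proves Part 1 of Theorem 8.

Write $\phi_n^\varepsilon=\mathbb Ee^{iL_n(a)}$ and $\phi^\varepsilon=\mathbb Ee^{iL(a)}$. For $\varepsilon=0$ the process is Gaussian. So it remains to compare $\phi^\varepsilon$ with $\phi^0$.

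### 4.3 Comparison with the Gaussian chain

Fix $n$, and let $m_k=\exp(ia(k/n)g_n/n)$. Define three functions of $t\in[0,1]$ with values in $\mathbb L^2(\pi)$.

- The function $w_t$ starts from $w_0=1$. It is multiplied by $m_k$ at time $k/n$, and evolves by $P$ between these times.
- The function $w_t^0$ is defined in the same way with $P^0$.
- The function $u_t^0$ is defined backwards in time. It equals 1 after time 1, is multiplied by $m_k$ on crossing $k/n$, and evolves by $P^0$ in between.

The function $t\mapsto\pi(w_tu_t^0)$ has no jumps, and it goes from $\phi_n^0$ to $\phi_n^\varepsilon$. Between the times $k/n$, its derivative is $-\varepsilon\mathcal B(w_t,u_t^0)$. With $z_t=w_t-w_t^0$, we obtain
$$\phi_n^\varepsilon-\phi_n^0=-\varepsilon\int_0^1\mathcal B(w_t^0,u_t^0)\,dt-\varepsilon\int_0^1\mathcal B(z_t,u_t^0)\,dt.\tag{15}$$

Introduce the seminorm $N(G)=\sup\{|\mathcal B(F,G)|:\|F\|_{\mathcal E}\le1\}$. It is at most $\|G\|_{\mathcal E}$. Since $|m_k|=1$, the function $\pi(|z_t|^2)$ has no jumps. Between the times $k/n$,
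$$\frac12\frac d{dt}\pi(|z_t|^2)=-\mathcal E_\varepsilon(z_t,\bar z_t)-\varepsilon\operatorname{Re}\mathcal B(w_t^0,\bar z_t)\le-\tfrac12\|z_t\|_{\mathcal E}^2+\varepsilon N(w_t^0)\|z_t\|_{\mathcal E}.$$
Integrate from $z_0=0$ and use the Cauchy–Schwarz inequality. For every $\tau\le1$,
$$\int_0^\tau\|z_t\|_{\mathcal E}^2\,dt\le4\varepsilon^2\int_0^\tau N(w_t^0)^2\,dt.\tag{16}$$

By (9), $w_t^0=c\,e^{iW(v)}$, where
$$v=\frac1n\sum_{1\le k\le nt}a(k/n)f_{t-k/n+1/(2n)},\qquad c=\exp\Big(\tfrac12|v|^2-\tfrac12\mathrm{var}\,L_n(a\mathbb I_{(0,t]})\Big)\le1.$$
There is a symmetric formula for $u_t^0$. The norm of $f_r$ in $\mathbb D$ is decreasing and integrable at 0. So these Riemann sums are uniformly bounded in $\mathbb D$, and they converge there to
$$v_t^-=\int_0^ta(t-r)f_r\,dr,\qquad v_t^+=\int_0^{1-t}a(t+r)f_r\,dr.$$
Consequently, in the seminorm $\|\cdot\|_{\mathcal E}$ and boundedly in $t$,
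$$w_t^0\to c_t^-e^{iW(v_t^-)},\qquad u_t^0\to c_t^+e^{iW(v_t^+)},\tag{17}$$
with $0<c_t^\pm\le1$. If $a$ is multiplied by $\theta\to0$, then $c_t^\pm\to1$.

**Proof of Part 2 of Theorem 8.** Let $a=\theta_1\mathbb I_{(0,t_1]}+\theta_2\mathbb I_{(t_1,t_2]}$.

For $t<t_1$ we have $v_t^-=\theta_1h_t$. So $N(w_t^0)\to0$, by (17) and Lemma 9(2). By (16), $\int_0^{t_1}\|z_t\|_{\mathcal E}^2dt\to0$ as well.

For $t>t_1$, the vector $v_t^+$ equals $\theta_2h_{t_2-t}$ or 0. So $N(u_t^0)\to0$, while $\int_0^1\|z_t\|_{\mathcal E}^2dt$ stays bounded.

Splitting both integrals in (15) at $t_1$ gives $\phi^\varepsilon=\phi^0$. As $\theta_1,\theta_2$ are arbitrary, $(Z(t_1),Z(t_2))$ is Gaussian. ∎

**Proof of Part 3 of Theorem 8.** From now on, $v_t^\pm$ denote the vectors associated with the weight $t\mapsto t$. Take $a(t)=\theta t$. By (15), (16) and (17),
$$|\phi^\varepsilon-\phi^0+\varepsilon I(\theta)|\le C(\theta)\varepsilon^2,\qquad I(\theta)=\int_0^1c_t^-c_t^+\,\mathcal B\big(e^{i\theta W(v_t^-)},e^{i\theta W(v_t^+)}\big)\,dt.\tag{18}$$
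Neither $I(\theta)$ nor $C(\theta)$ depends on $\varepsilon$. By Lemma 9(3), $\theta^{-4}I(\theta)\to-J\int\chi$ as $\theta\to0$, where
$$J=\int_0^1\!\!\int_0^\infty\Delta([v_t^-]_s,[v_t^+]_s)\frac{ds}{s^2}\,dt.$$
We show that $J<0$.

Integration by parts gives $v_t^\pm=\int h_r\,\nu_t^\pm(dr)$. Here $\nu_t^-$ is Lebesgue measure on $[0,t]$, and $\nu_t^+$ is the unit mass at $1-t$ minus Lebesgue measure on $[0,1-t]$. For $r\in(0,\infty)^4$ write
$$q_i=q(r_i),\qquad q_{ji}=q_j-q_i,\qquad \Lambda(r)=q_1q_2q_3q_4\prod_{i<j}q_{ji},\qquad \Psi(r)=q_2q_4\Lambda(r).$$
By (10), multilinearity and Vandermonde's formula,
$$\Delta([v_t^-]_s,[v_t^+]_s)=s^{4H}\int\Psi(r/s)\,\nu_t^-(dr_1)\nu_t^-(dr_2)\nu_t^+(dr_3)\nu_t^+(dr_4).$$

Let $\rho=\max(r_1,r_2)+\max(r_3,r_4)$. The function $\Psi$ vanishes on $\{r_3=r_4\}$. Off this set, the product measure integrated over $t\in[0,1]$ has density
$$(1-\rho)_+-\mathbb I(\rho<1)=-\rho\,\mathbb I(\rho<1).$$
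The first term comes from the four Lebesgue factors. The second comes from the two terms that contain exactly one unit mass. Substitute $r\mapsto sr$ and integrate over $s$. With $b=4H+3$, we get
$$J=-\frac1{b+1}\int_{(0,\infty)^4}q_2q_4\,\Lambda(r)\,\rho^{-b}\,dr.$$
Fubini's theorem applies because $5<b<7$ and $|\Psi(r)|\le C\min(1,\rho^{12})$.

Since $\Lambda$ is antisymmetric, we may replace $q_2q_4$ by $q_{21}q_{43}/4$. The integrand is then invariant under the eight permutations that preserve the pairing $\{1,2\},\{3,4\}$. Summing over the three pairings of ordered variables gives
$$J=-\frac2{b+1}\int_{r_1<r_2<r_3<r_4}\Lambda(r)\Big[\frac{q_{21}q_{43}}{(r_2+r_4)^b}-\frac{q_{31}q_{42}-q_{41}q_{32}}{(r_3+r_4)^b}\Big]dr.$$
But $q_{31}q_{42}-q_{41}q_{32}=q_{21}q_{43}$. So the bracket equals
$$q_{21}q_{43}\big[(r_2+r_4)^{-b}-(r_3+r_4)^{-b}\big],$$
which is positive. Also $\Lambda>0$ on this region, since $q$ is positive and increasing. Hence $J<0$.

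Now fix a small $\theta$ with $I(\theta)\ne0$. By (18), we can then fix a small $\varepsilon>0$ with $\phi^\varepsilon\ne\phi^0$. For this $\varepsilon$, the variable $L(a)$ has the same mean and the same positive variance as in the Gaussian case, by (14), but a different law. Therefore it is not normal. ∎

By the convergence of types theorem, no other centering or normalization gives $\sum k\xi_k$ a nondegenerate normal limit.

## 5 Applications to statistical models

### 5.1 Linear regression

Consider the model $Y_k=\beta x_k+\eta_k$ with least squares estimate $\hat\beta$. Put $a_{n,k}=x_k\big(n^{-1}\sum_{j\le n}x_j^2\big)^{-1/2}$. Then
$$R_n:=\frac1{b_n}\Big(n\sum_{j=1}^nx_j^2\Big)^{1/2}(\hat\beta-\beta)=\frac1{b_n}\sum_{k=1}^na_{n,k}\eta_k.$$

**Corollary 10.** *Let the errors satisfy (R) and be strongly mixing, with $T_n/b_n\Longrightarrow N(0,1)$.*

1. *If $x_k>0$ is regularly varying with index $d>-1/2$, then $R_n\Longrightarrow N(0,1)$.*
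2. *If $(x_k)$ is any bounded sequence with $\liminf|n^{-1}\sum_{k\le n}x_k|>0$, then $R_n/s_n\Longrightarrow N(0,1)$ for some $s_n$ bounded away from 0 and $\infty$.*

**Proof.** In the first case, Karamata's theorem shows that $a_n(t)\to a(t)=\sqrt{2d+1}\,t^d$ for $t>0$. All these functions have norm 1, so the convergence holds in $\mathbb L^2$, and Theorem 6(1) applies. In the second case, Theorem 6(2) applies. ∎

In the first case, confidence intervals do not require knowledge of $b_n$. Cut the sample at the times $n(j/r)^{1/(2d+1)}$, $0\le j\le r$, with $r\ge2$, and estimate $\beta$ on each block. Each block carries the share $1/r$ of $\int a^2$. By joint convergence, the $r$ normalized errors are asymptotically i.i.d. normal. Their Student statistic therefore converges to the $t$ law with $r-1$ degrees of freedom, as in the method of Ibragimov and Müller (2010).

**Example 11.** Take the design $x_k=k$ considered by Longla (2013), with errors $\xi_k$ from an arbitrary stationary reversible chain. Suppose that $S_n/b_n\Longrightarrow N(0,1)$ and $b_n\to\infty$. With $\eta_k$ as in case (a),
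$$\sum_{k=1}^nk\xi_k=\sum_{k=1}^n\big(k-\tfrac12\big)\eta_k-\frac{\xi_0}4+\frac{2n+1}4\xi_n.$$
If the chain is irreducible and aperiodic, Theorem 6(1) gives
$$\frac{n^2}{b_n}(\hat\beta-\beta)\Longrightarrow N(0,3),$$
with no condition on moments. If the chain is only ergodic, Theorem 8 shows that the limit can be non-normal, even when each error is standard normal.

### 5.2 Linear processes

**Corollary 12.** *Assume (R), and suppose that the finite dimensional distributions of $T_{[nt]}/b_n$ converge to those of $Z$. Let $X_k=\sum_{j=1}^kc_{k-j}\eta_j$, where $B_m=c_0+\dots+c_m$ is regularly varying with index $d>-1/2$. Then, in the sense of finite dimensional distributions,*
$$\frac1{B_nb_n}\sum_{k\le nt}X_k\Longrightarrow\int_0^t(t-u)^d\,dZ(u).$$

**Proof.** The weight of $\eta_j/b_n$ is $B_{[nt]-j}/B_n$ for $j\le nt$. These weights converge almost everywhere to $(t-u)^d\,\mathbb I(u<t)$. Their $\mathbb L^2$ norms converge to the norm of this function, by Karamata's theorem. So they converge in $\mathbb L^2$, and Theorem 5 applies. ∎

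The filter is started at time 1 because, without further assumptions, an infinite moving average need not converge. The corollary covers fractional integration of every order $d>-1/2$, for innovations with infinite variance or long memory.
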